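\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On the number of kinks and jumps of regularization paths for nonconvex piecewise differentiable problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularization path of $f+\lambda g$ consists of the global minimizers for all values of $\lambda$. It has a short exact description only if it is made up of few smooth pieces, which can fail even for a smooth, strongly convex $f$ and a polyhedral $g$. We show that a small random perturbation removes this obstacle, without any convexity. Let $f$ and $g$ be piecewise $C^3$ in $n$ variables, with pieces separated by $N$ hypersurfaces that satisfy a constant rank condition with condition number $\kappa$. After adding a random linear term and a random ridge term of relative size $\sigma$, the path is almost surely a finite union of $C^2$ curves, and the expected number of kinks and jumps is $O((N+1)\kappa^2(n/\sigma)^{3/2})$. The exponent of $\sigma$ is optimal, already for smooth problems. We also classify the breakpoints and show that the critical regularization path admits no such bound. Applications include nonconvex sparse regression and the nonconvex exact penalty method.
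\end{abstract}

\section{Introduction}

Many optimization problems balance an objective $f$ against a regularization term $g$ by solving
\[
  \min_x\ f(x)+\lambda g(x),\qquad \lambda\ge 0 .
\]
The term $g$ is usually nonsmooth. It may be the $\ell^1$-norm or a concave substitute for it, a total variation, a hinge loss, or a sum of constraint violations. As a good value of $\lambda$ is rarely known in advance, one is interested in the \emph{regularization path} $R$, the set of global minimizers for all $\lambda$. Two basic questions are whether $R$ is piecewise smooth, and how many pieces it has.

For the Lasso, the support vector machine and similar convex problems, $R$ is piecewise linear \cite{EHJT,HRTZ,RZ}. The convex exact penalty method is treated in \cite{ZL}. Gebken, Bieker and Peitz \cite{GBP} considered a smooth $f$ and a general piecewise differentiable $g$, neither of which has to be convex. They replaced $R$ by the larger \emph{critical regularization path} $R_c$ of Clarke critical points, and found five conditions under which $R_c$ is locally the projection of a manifold. From this they suggested that $R_c$ and $R$ are piecewise smooth in general. How often the conditions fail was left open. Genericity theorems for parametric programs \cite{JJT} and for semialgebraic problems \cite{DIL} describe typical local behavior, but they do not give polynomial bounds on the number of pieces.

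In the worst case, this number is exponential for the Lasso \cite{MY} and for the support vector machine \cite{GJM}. It is therefore natural to perturb the problem at random, as in smoothed analysis \cite{ST}. For the Lasso with a perturbed design matrix, Li and Singer \cite{LS} proved a polynomial bound with high probability, and Sharma \cite[Theorem~5.9]{Sh} recently proved one in expectation. Polynomial bounds are also known for parametric linear programs over well-conditioned polyhedra \cite{BR,DH} and for Pareto sets of bicriteria integer programs \cite{BRV}. All these problems are polyhedral or discrete. In a continuous nonconvex problem, the minimizer can jump between exponentially many branches, and the jumps can be arbitrarily short. General estimates for singular sets of convex functions \cite{AAC,CDM} deteriorate as the length of the jumps tends to zero.

In this article, we answer both questions for randomly perturbed nonconvex problems. We let both $f$ and $g$ be piecewise $C^3$, keep $g$ unchanged, and add $\frac t2|x|^2-v\cdot x$ to $f$, where $t$ and $v$ are random and of size at most $\sigma$. Our main result (Theorem~\ref{thm:main}) is that $R$ is then almost surely piecewise $C^2$, with at most
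\[
  C\,(N+1)\,\kappa^2\,(nL/\sigma)^{3/2}
\]
breakpoints in expectation. Here $L$ bounds the derivatives of the pieces, $N$ is the number of hypersurfaces between them, and $\kappa$ measures the conditioning of their normals. The number of pieces of $f$ and $g$, which is $2^n$ for the $\ell^1$-norm, does not appear. We know of no earlier polynomial bound on the number of jumps, even for smooth $f$ and $g$. The exponent of $\sigma$ cannot be lowered (Theorem~\ref{thm:lower}). The result is also specific to global minimizers, since $R_c$ can keep exponentially many kinks under the same assumptions (Example~\ref{ex:zigzag}).

The proof builds on three earlier ideas. Dadush and H\"ahnle \cite{DH} count crossings of a polyhedral fan by comparing the area of its facets with the volume of its cones. We make a similar comparison, using a variant of Minty's parametrization of monotone maps \cite{Mi}. The role of third derivatives is suggested by the theorems of Itoh and Tanaka \cite{IT} and Li and Nirenberg \cite{LN} on the finite area of cut loci. The main additional step is to show that a short jump either crosses one of the hypersurfaces at a definite angle or forces a small eigenvalue of the reduced Hessian. In both cases, it occupies a definite amount of volume.

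Section~\ref{sec:basic} introduces the class of functions. Section~\ref{sec:structure} states and proves the main result. Section~\ref{sec:examples} contains applications and lower bounds, and Section~\ref{sec:conclusion} lists open questions. Two proofs are given in the supplementary material at the end.

\section{Basic concepts}\label{sec:basic}

We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball of $\R^n$. Derivatives are measured by their norms as multilinear forms. The letter $C$ denotes absolute constants, whose value may change from line to line.

\subsection{Piecewise differentiable functions}

\begin{definition}
Let $f,g:B\to\R$ be continuous. Let $f_i,g_i$, $i\in\{1,\dots,k\}$, and $c_j$, $j\in\{1,\dots,N\}$, be $C^3$ near $B$, with $\nabla c_j\ne0$ wherever $c_j=0$. We call $c_1,\dots,c_N$ \emph{switching functions} of $(f,g)$ if on every connected component of
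\[
  \{x\in\interior B: c_j(x)\ne0\text{ for all }j\}
\]
we have $(f,g)=(f_i,g_i)$ for some $i$. Their zero sets are the \emph{walls}, and $A(x):=\{j:c_j(x)=0\}$ is the \emph{active set} at $x$. The smooth case $N=0$ is allowed.
\end{definition}

For $PC^3$-functions in the sense of \cite{Sc,GBP}, the differences of the selection functions are switching functions whenever their gradients do not vanish on their zero sets. Usually far fewer suffice. For the $\ell^1$-norm, one can take $c_j(x)=x_j$.

Fix an index for every component, and let $K_i$ be the closure of the union of the components with index $i$. The sets $K_i$ cover $B$, and $(f,g)=(f_i,g_i)$ on $K_i$. For $J\subseteq\{1,\dots,N\}$, let
\[
  T_J(x):=\{h\in\R^n:\nabla c_j(x)\cdot h=0\text{ for all }j\in J\}.
\]

\begin{assumption}\label{A1}
On $B$, the derivatives of orders one, two and three of all $f_i$ and $g_i$ are bounded by $L$, and those of all $c_j$ are bounded by $1$.
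\end{assumption}

\begin{assumption}\label{A2}
There is $\kappa\ge1$ such that for all $x\in B$ and all nonempty $J\subseteq\{j:|c_j(x)|\le1/\kappa\}$,
\[
  \dist(h,T_J(x))\le\kappa\max_{j\in J}|\nabla c_j(x)\cdot h|\qquad\forall h\in\R^n.
\]
\end{assumption}

The first assumption only fixes the scales. By compactness, the second holds for some $\kappa$ if, for every $J$, the gradients $\nabla c_j$, $j\in J$, have constant rank near each common zero of these functions in $B$. It is thus a uniform counterpart of the constant rank assumption A1(iii) of \cite{GBP}. For affine walls it always holds, with a constant that depends only on the normals, and it is a form of the $\delta$-distance property of \cite{BR,DH}. Nothing is assumed about the way in which $f$ and $g$ bend at a wall. In particular, they need not be Clarke regular.

We will use that a continuous function on a convex set is $M$-Lipschitz if it agrees at each point with one of finitely many $M$-Lipschitz functions \cite[Section~4.1]{Sc}. Thus $f$ and $g$ are $L$-Lipschitz.

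\begin{lemma}\label{lem:chart}
Let $O_J:=\{x\in\interior B:|c_j(x)|<1/\kappa\text{ for all }j\in J\}$ and $x\in O_J$. Choose $J_0\subseteq J$ such that the rows of $G(x):=Dc_{J_0}(x)$ form a basis of $T_J(x)^\perp$.
\begin{itemize}
\item[a)] They form such a basis on the whole component of $O_J$ containing $x$. There, the pseudoinverse satisfies $|G^+e|\le\kappa\|e\|_\infty$ for all $e$.
\item[b)] There is a $C^3$ chart $(w,\nu)\in W\times W'$ centered at $x$, with balls $W,W'$ and $\nu=c_{J_0}-c_{J_0}(x)$, in which all $c_j$, $j\in J$, depend only on $\nu$. If $A(x)\subseteq J$ and the chart is small enough, then membership in each $K_i$ depends only on $\nu$ as well.
\end{itemize}
\end{lemma}

\begin{proof}
Consider any subset of $J$ whose gradients are independent at a point of $O_J$. Assumption~\ref{A2} with $h=G^+e$ gives the bound in a) for its gradient matrix. Hence the Gram determinant of any subset of the gradients is either zero or bounded away from zero on $O_J$. Independence is therefore locally constant, which proves a). The rank theorem yields the chart. If $A(x)\subseteq J$, shrink it until it meets no other wall. Then a set $W\times\{\nu\}$ that is not contained in a wall avoids all walls, so it lies in one component. Taking closures proves the last claim.
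\end{proof}

Consequently, $M_J:=\{x\in\interior B:c_j(x)=0\ \forall j\in J\}$ is a $C^3$ manifold, possibly with components of different dimensions. The set $\Omega^J:=\{x\in\interior B:A(x)=J\}$ is open in $M_J$, and the restrictions of $f$ and $g$ to $\Omega^J$ are $C^3$. We write $T(x):=T_{A(x)}(x)$ for the tangent space of $\Omega^{A(x)}$ at $x$.

\begin{lemma}\label{lem:cones}
In the chart of Lemma~\ref{lem:chart} with $J=A(x)$, the $\nu$-space is covered by finitely many pointed polyhedral cones $\Gamma$ with the following property. For each $\Gamma$ there is an index $i$ such that $W\times\{0\}\subseteq K_i$ and
\[
  f(w,\nu)=f(w,0)+D_\nu f_i(w,0)\,\nu+O(|\nu|^2)\qquad\text{as }\nu\to0\text{ in }\Gamma,
\]
locally uniformly in $w$. The same holds for $g$ with the same index.
\end{lemma}

\begin{proof}
We may assume $J\ne\emptyset$. Write $c_j=\varphi_j(\nu)$ for $j\in J$. The hyperplanes $\ker D\varphi_j(0)$ include the coordinate hyperplanes, so they cut the $\nu$-space into pointed cones. Given such a cone $\Gamma$, take a sufficiently long vector $d$ in its interior. For small $\nu\in\Gamma\setminus\{0\}$, no $\varphi_j$ vanishes at $\nu':=\nu+|\nu|^2d$. These points $\nu'$ form a connected set, so all $(w,\nu')$ lie in one component. Let $i$ be its index. By Lipschitz continuity, $f(w,\nu)=f_i(w,\nu')+O(|\nu|^2)$, and likewise for $g$. Taylor's formula completes the proof.
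\end{proof}

The finitely many generators $e$ of the extreme rays of these cones, scaled to $\|e\|_\infty=1$, will be called the \emph{edges} of the chart.

\subsection{The area formula}

By the area formula \cite[Chapter~3]{EG}, the integral of the Jacobian of a locally Lipschitz map between manifolds of equal dimension equals the integral of the number of preimages. In particular, such a map sends null sets, and sets on which its derivative is singular, to null sets. If $\Sigma$ is a Borel subset of $\{b=0\}\subseteq\R\times\R^{n+1}$, where $b$ is $C^1$ and $\nabla b\ne0$, then
\begin{equation}\label{eq:area}
  \int_{\R^{n+1}}\#\{\lambda:(\lambda,\omega)\in\Sigma\}\,d\omega=\int_\Sigma\frac{|\partial_\lambda b|}{|\nabla b|}\,d\mathcal H^{n+1}.
\end{equation}

\section{The structure of the perturbed regularization path}\label{sec:structure}

Let $0<\sigma\le L$, $Q:=[0,\sigma]\times\sigma B$ and $\PP:=[0,1]\times Q$. For $\omega=(t,v)$ and $p=(\lambda,\omega)\in\R^{n+2}$, we consider
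\[
  \min_{x\in B}\ F_p(x),\qquad F_p(x):=f(x)+\lambda g(x)+\frac t2|x|^2-v\cdot x .
\]
Replacing $(f,g)$ by $(f_i,g_i)$ defines $F_{p,i}$. Minimizers are global unless stated otherwise. The path $R(\omega)$ is the set of all minimizers for $\lambda\in[0,1]$.

\begin{assumption}\label{A3}
For all $p\in\PP$, all minimizers of $F_p$ lie in $\interior B$.
\end{assumption}

After rescaling $x$ and $g$, this covers problems on $\R^n$ over any bounded range of $\lambda$, provided that the minimizers exist and remain bounded.

A minimizer $x$ is a critical point of the restriction of $F_p$ to $\Omega^{A(x)}$. The Hessian $H_x$ of this restriction is a positive semidefinite form on $T(x)$. The following conditions are familiar from sensitivity analysis \cite{Le}.

\begin{definition}
A minimizer $x$ of $F_p$ is \emph{nondegenerate} if $H_x$ is positive definite. It is \emph{sharp} if the directional derivative $F_p'(x;d)$ is positive for all $d\notin T(x)$. The parameter $p$ is \emph{regular} if $F_p$ has a unique minimizer, and this minimizer is nondegenerate and sharp. For given $\omega$, a value $\lambda\in[0,1]$ is a \emph{breakpoint} if $(\lambda,\omega)$ is not regular.
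\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1} to~\ref{A3} hold, and let $\omega$ be uniformly distributed in $Q$. Then
\begin{equation}\label{eq:main}
  \mathbb E\,[\text{number of breakpoints}]\le C\,(N+1)\,\kappa^2\Big(\frac{nL}{\sigma}\Big)^{3/2}.
\end{equation}
Furthermore, the following holds almost surely.
\begin{itemize}
\item[a)] The breakpoints lie in $(0,1)$ and divide it into finitely many open intervals. On each of them, the minimizer is unique, has a constant active set, and extends to a $C^2$ function of $\lambda$ on the closed interval. The path $R(\omega)$ is the union of these curves.
\item[b)] Every breakpoint is a jump or a kink. At a \emph{jump}, there are exactly two minimizers. Both are nondegenerate and sharp, and they are the endpoints of the two adjacent curves. At a \emph{kink}, the minimizer $x$ is unique and nondegenerate, and $\{d:F_p'(x;d)=0\}$ is the sum of $T(x)$ and a single half-line or a single line.
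\end{itemize}
\end{theorem}

For the proof, we divide $F_p$ by $L$ and add a constant to $g$. Thus, in the rest of this section,
\[
  L=1,\qquad\sigma\le1,\qquad|g|\le1,\qquad\text{and we set}\quad\delta:=\frac{\sigma}{3n}.
\]
We first exclude degenerate minimizers. We then prove a counting lemma for certain hypersurfaces in $\PP$, and show that such hypersurfaces contain all remaining breakpoints.

\subsection{The structure of the smooth branches}

Vectors in $\R^{n+2}$ are written as $\zeta=(\zeta_\lambda,\zeta_t,\zeta_v)$. With
\[
  \chi(x):=\big(-g(x),\,-\tfrac12|x|^2,\,x\big)
\]
we have $F_p=f-p\cdot\chi$. So $V(p):=-\min_BF_p$ is convex on $\R^{n+2}$, and $\chi(x)$ is a subgradient of $V$ at $p$ for every minimizer $x$.

By the implicit function theorem, a nondegenerate minimizer with active set $J$ lies on a \emph{branch}. By this we mean a $C^2$ map $p\mapsto x(p)\in\Omega^J$ on an open subset of $\R^{n+2}$, with values in a single chart, such that $x(p)$ is critical for $F_p|_{\Omega^J}$ and has a positive definite Hessian. By local uniqueness and second countability, countably many branches contain all nondegenerate minimizers for all $p\in\PP$. We fix such a family.

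Let $E_x:T(x)\to\R^{n+2}$, $E_xu=(-g'(x;u),-x\cdot u,u)$, be the derivative of $\chi$ along $\Omega^J$. Differentiating the criticality condition gives
\begin{equation}\label{eq:S}
  S_x:=D_p\big(\chi(x(p))\big)=E_xH_x^{-1}E_x^\top\succeq\frac{(E_xu)(E_xu)^\top}{H_x[u,u]}\qquad\forall u\in T(x)\setminus\{0\},
\end{equation}
where the last step is the Cauchy--Schwarz inequality. For an edge $e$ of a cone with index $i$ in Lemma~\ref{lem:cones}, define the slope
\[
  b_e(p):=D_\nu F_{p,i}(x(p))\,e .
\]
If $x(p)$ is a minimizer, then all slopes are nonnegative, and it is sharp if and only if all are positive.

\begin{lemma}\label{lem:regular}
The regular parameters form an open subset of $\PP$. On it, the minimizer is $C^2$ and its active set is locally constant.
\end{lemma}

\begin{proof}
Let $p$ be regular with minimizer $x$. For $p'$ near $p$, all minimizers are near $x$ by compactness. By Lemma~\ref{lem:cones} and the positivity of the slopes, $F_{p'}(w,\nu)>F_{p'}(w,0)$ for $\nu\ne0$ in a fixed neighborhood of $x$. So the minimizers lie in $\Omega^{A(x)}$ and coincide with $x(p')$. The slopes remain positive.
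\end{proof}

\begin{lemma}\label{lem:degenerate}
For almost every $\omega$, the following holds for all $\lambda$, $i$ and $J$. Let $x$ be a critical point of $F_{p,i}|_{M_J}$ with positive semidefinite Hessian. Assume that $x$ is a local minimizer of this function, or that $M_{A(x)}$ has smaller dimension than $M_J$ at $x$. Then the Hessian is positive definite. In particular, all minimizers for all $\lambda\in[0,1]$ are nondegenerate.
\end{lemma}

\begin{proof}
The proof is given in Section~\ref{SM:degenerate}.
\end{proof}

\subsection{Counting breakpoints by volume}

There are $N+1$ natural directions in which $p$ can be moved while a point remains critical on its manifold. For $z\in B$, let
\[
  a_0(z):=(0,1,z),\qquad a_j(z):=(0,0,\nabla c_j(z)),\quad j\in\{1,\dots,N\}.
\]
Moving $p$ along $a_0(x)$ adds a multiple of $|\cdot-x|^2$ to the objective, up to a constant. Moving it along $a_j(x)$, $j\in A(x)$, changes a Lagrange multiplier. Accordingly,
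\begin{equation}\label{eq:Ea}
  E_x^\top a_j(x)=0\qquad\forall j\in A(x)\cup\{0\}.
\end{equation}
Let $\Lambda:=\diag(1,0,\delta I_n)$, and let $C_0$ be a sufficiently large absolute constant.

\begin{definition}\label{def:sheet}
A \emph{sheet of type} $j\in\{0,\dots,N\}$ is a Borel set $\Sigma\subseteq\PP$, together with $C^1$ maps $b$ and $\zeta$ from a neighborhood of $\Sigma$ to $\R$ and $\R^{n+2}$, such that $b=0$ on $\Sigma$ and the following holds at every $p\in\Sigma$. Here $z:=\zeta_v(p)$ and $a:=a_j(z)$.
\begin{enumerate}
\item[(i)] $\zeta(p)$ is a convex combination of vectors $\chi(x)$ with minimizers $x$ of $F_p$. If $j=0$, then $\zeta(p)=\chi(z)$. If $j\ge1$, then $c_j(z)=0$.
\item[(ii)] $\nabla b\cdot a\ne0$, and $r\mapsto V(p+ra)$ is not affine on any neighborhood of $0$.
\item[(iii)] There is a symmetric positive semidefinite matrix $S$ with $Sa=0$ that agrees with $D\zeta$ on $(\nabla b)^\perp$.
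\item[(iv)] $|\partial_\lambda b|\le C_0\,\kappa^2\delta^{-1/2}\,|\nabla b\cdot a|\,\big(1+\tr(\Lambda S)\big)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:count}
Let $\Sigma$ be a countable union of sheets of the same type $j$. Then
\[
  \mathbb E\,\#\{\lambda:(\lambda,\omega)\in\Sigma\}\le14\,C_0\,\kappa^2\delta^{-3/2}.
\]
\end{lemma}

\begin{proof}
Borel subsets of sheets are sheets, so we may assume that the union is disjoint. Define
\[
  \Psi:\Sigma\times[-\delta,\delta]\to\R^{n+2},\qquad\Psi(p,s):=p+(\zeta_\lambda,\,0,\,2\delta z)+s\,a_j(z).
\]
Its image lies in $[-1,2]\times[-\delta,\sigma+\delta]\times(\sigma+3\delta)B$. This set has volume at most $5(1+1/n)^n\vol(Q)\le14\vol(Q)$.

We claim that every point has at most two preimages. Let $\Psi(p,s)=\Psi(p',s')$, and mark the quantities belonging to $p'$ by primes. We have
\begin{equation}\label{eq:tangent}
  |a\cdot(\zeta-\zeta')|\le\tfrac12|z-z'|^2,
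\end{equation}
and the same holds for $a'$. For $j=0$, direct calculation gives equality. For $j\ge1$, it follows from $c_j(z)=c_j(z')=0$ and Taylor's formula. As $\zeta$ and $\zeta'$ are subgradients of $V$,
\begin{align*}
  0\le(p-p')\cdot(\zeta-\zeta')&=-(\zeta_\lambda-\zeta'_\lambda)^2-2\delta|z-z'|^2-(sa-s'a')\cdot(\zeta-\zeta')\\
  &\le-(\zeta_\lambda-\zeta'_\lambda)^2-\delta|z-z'|^2 .
\end{align*}
Hence $z=z'$, $\zeta_\lambda=\zeta'_\lambda$ and $p'=p+(s-s')a$. By \eqref{eq:tangent}, $a\cdot\zeta=a\cdot\zeta'$. The restriction of $V$ to the line $p+\R a$ thus has a common subgradient at $p$ and $p'$, so it is affine between them. If there were three preimages, the middle one would violate (ii). This proves the claim.

Next, we compute the Jacobian. By (iii), the derivative of $\Psi$ maps $(q,r)\in(\nabla b)^\perp\times\R$ to
\[
  q+\Lambda_s\,D\zeta\,q+ra=(I+\Lambda_sS)(q+ra).
\]
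Here $\Lambda_s=\diag(1,0,2\delta I_n+s\nabla^2c_j(z))$ for $j\ge1$, and $\Lambda_s=\diag(1,0,(2\delta+s)I_n)$ for $j=0$. In both cases $\Lambda_s\succeq\Lambda$, so
\[
  \det(I+\Lambda_sS)=\det(I+S^{1/2}\Lambda_sS^{1/2})\ge1+\tr(\Lambda S).
\]
The map $(q,r)\mapsto q+ra$ has Jacobian $|\nabla b\cdot a|/|\nabla b|$. By (iv), the Jacobian of $\Psi$ is therefore at least $\delta^{1/2}|\partial_\lambda b|/(C_0\kappa^2|\nabla b|)$. The area formula gives
\[
  2\delta\cdot\frac{\delta^{1/2}}{C_0\kappa^2}\int_\Sigma\frac{|\partial_\lambda b|}{|\nabla b|}\,d\mathcal H^{n+1}\le2\cdot14\vol(Q),
\]
and \eqref{eq:area} completes the proof.
\end{proof}

\subsection{The structure of the kinks}

\begin{lemma}\label{lem:kinks}
The parameters $p\in\PP$ with a nondegenerate minimizer that is not sharp are covered by countably many sheets.
\end{lemma}

\begin{proof}
Fix a branch $x(p)$ and an edge $e$. Let $\Sigma$ be the Borel set of all $p\in\PP$ for which $x(p)$ is a minimizer and $b_e(p)=0$. These sets cover the parameters in question. Choose $j\in J_0$ with $|e_j|=1$. We show that $\Sigma$, with $b=b_e$ and $\zeta=\chi(x(p))$, is a sheet of type $j$. Property (i) is clear, and (iii) holds with $S=S_x$ by \eqref{eq:S} and \eqref{eq:Ea}.

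Since $\nu=c_{J_0}$, we have $b_e=e\cdot\mu$, where the multiplier $\mu(p)$ is defined by
\begin{equation}\label{eq:multiplier}
  \nabla F_{p,i}(x(p))=G(x(p))^\top\mu(p).
\end{equation}
Moving $p$ along $a_l(x)$, $l\in J_0$, leaves $x$ unchanged and decreases $\mu_l$ at unit rate. Thus
\begin{equation}\label{eq:slope}
  \nabla b_e\cdot a_l(x)=-e_l\qquad\forall l\in J_0,
\end{equation}
and $|\nabla b\cdot a|=1$. Suppose that $r\mapsto V(p+ra)$ were affine near $0$. Its slope would be $a\cdot\chi(x)$, so $x$ would remain a minimizer for small $r$ of both signs. But $b_e(p+ra)=-re_j$ is negative for one sign. This proves (ii).

For (iv), let a dot denote the derivative with respect to $\lambda$. Differentiating \eqref{eq:multiplier} and multiplying by $d:=G^+e$ gives
\[
  \partial_\lambda b=\nabla g_i\cdot d+\Big(\nabla^2F_{p,i}-\sum_{l\in J_0}\mu_l\nabla^2c_l\Big)[\dot x,d].
\]
By Lemma~\ref{lem:chart}, $|d|\le\kappa$ and $\|\mu\|_1=\nabla F_{p,i}\cdot G^+\operatorname{sign}(\mu)\le4\kappa$. Hence $|\partial_\lambda b|\le\kappa+7\kappa^2|\dot x|$. The vector $\dot x$ is the $(v,\lambda)$-block of the positive semidefinite matrix $S$, so
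\[
  |\dot x|\le(S_{\lambda\lambda}\tr S_{vv})^{1/2}\le\frac{S_{\lambda\lambda}+\delta\tr S_{vv}}{2\sqrt\delta}=\frac{\tr(\Lambda S)}{2\sqrt\delta}.
\]
This proves (iv).
\end{proof}

\subsection{The structure of the jumps}

Let $p\in\PP$, and let $x\ne y$ be minimizers of $F_p$. Put $h:=y-x$ and $\hat h:=h/|h|$. Let $J$ be the set of all $j$ whose wall meets the segment $[x,y]$, and define
\[
  \theta:=\max\{|\nabla c_j(z)\cdot\hat h|:j\in J,\ z\in[x,y],\ c_j(z)=0\},\qquad\eta:=\theta+|h|,
\]
with $\theta:=0$ if $J=\emptyset$. So $\eta$ is small if the jump is short and almost tangent to all walls that it meets. The next lemma shows that $H_x$ is then almost singular. Its constants do not depend on the number of these walls or on the distances between them.

\begin{lemma}\label{lem:short}
If $\kappa\eta\le1/4$, then there is $u\in T_J(x)\subseteq T(x)$ with $3/4\le|u|\le1$ and
\[
  H_x[u,u]\le C\kappa^2\eta,\qquad\Big|g'(x;u)-\frac{g(y)-g(x)}{|h|}\Big|\le C\kappa\eta .
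\]
\end{lemma}

\begin{proof}
On the segment, $|c_j|\le|h|<1/\kappa$ and $|\nabla c_j\cdot\hat h|\le\eta$ for all $j\in J$. By Lemma~\ref{lem:chart}, the orthogonal projection onto $T_J$ is $P=I-YG$ near the segment, where $Y:=G^+$. (For $J=\emptyset$, let $P=I$.) Define the $C^2$ vector field $U:=P\hat h$, and let $u:=U(x)$. By Assumption~\ref{A2},
\begin{equation}\label{eq:U}
  |U-\hat h|\le\kappa\eta\le\tfrac14\quad\text{on }[x,y].
\end{equation}
Denoting derivatives in unit directions by primes, we have
\[
  P'=-YG'P-(YG'P)^\top,\qquad Y'=-YG'Y+P(YG')^\top Y .
\]
The rows of $G'$ and $G''$ have norm at most $1$, so $\|YG'\|,\|YG''\|\le\kappa$. It follows that $\|DU\|\le C\kappa$ and $\|D^2U\|\le C\kappa^2$. Write $U\varphi:=\nabla\varphi\cdot U$. Then the gradients of $Ug_i$ and $UF_{p,i}$ are bounded by $C\kappa$, and that of $U^2F_{p,i}:=U(UF_{p,i})$ is bounded by $C\kappa^2$.

Let $z\in[x,y]\cap K_i$. Since $A(z)\subseteq J$, Lemma~\ref{lem:chart}\,b) shows that the integral curve of $U$ through $z$ stays in $K_i$ for a short time in both directions. So the values of these three functions at $z$ are derivatives of $g$ and $F_p$ along that curve, and do not depend on the choice of $i$. This defines functions $Ug$, $UF_p$ and $U^2F_p$ on $[x,y]$. They are continuous, because the $K_i$ form a finite closed cover. They are therefore Lipschitz, with constants $C\kappa$, $C\kappa$ and $C\kappa^2$.

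Parametrize the segment by arc length $r$. Two Lipschitz functions of $r$ have the same derivative almost everywhere on the set where they agree. By \eqref{eq:U}, we obtain almost everywhere on $[x,y]\cap K_i$, with absolute implied constants,
\begin{align*}
  \tfrac{d}{dr}\,g&=\nabla g_i\cdot\hat h=Ug+O(\kappa\eta)=Ug(x)+O(\kappa\eta),\\
  \tfrac{d}{dr}\,UF_p&=\nabla(UF_{p,i})\cdot\hat h=U^2F_p+O(\kappa^2\eta)=U^2F_p(x)+O(\kappa^2\eta).
\end{align*}
Since $x$ and $y$ are minimizers, $UF_p(x)=UF_p(y)=0$ and $U^2F_p(x)=H_x[u,u]$. Also $Ug(x)=g'(x;u)$. Averaging both identities over the segment proves the lemma.
\end{proof}

\begin{lemma}\label{lem:jumps}
The parameters $p\in\PP$ with two distinct nondegenerate minimizers are covered by countably many sheets.
\end{lemma}

\begin{proof}
Let $x$ and $y$ be such minimizers, and continue them along their branches. Put
\[
  b(p):=F_p(y(p))-F_p(x(p)),\qquad\Delta:=\chi(y)-\chi(x),\qquad\beta:=\frac{|g(y)-g(x)|}{|h|}\le1 .
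\]
By criticality, $\nabla b=-\Delta$, so $|\partial_\lambda b|=\beta|h|$. We use $\zeta:=(1-\tau)\chi(x)+\tau\chi(y)$, with the type $j$ and the function $\tau(p)$ chosen as follows.
\begin{itemize}
\item If $\theta\le4|h|$, let $j=0$ and $\tau\equiv0$. Then $a\cdot\Delta=-|h|^2/2$.
\item If $\theta>4|h|$, choose $j$ and $z=x+\tau h$ that attain the maximum $\theta$. Exchanging $x$ and $y$ if necessary, assume $\tau\le1/2$. Then $|a\cdot\Delta|=\theta|h|\ne0$. By the implicit function theorem, $\tau$ extends to a $C^1$ function near $p$ with $c_j(\zeta_v)\equiv0$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:gain}
  |\nabla b\cdot a|\ge\eta|h|/10 .
\end{equation}
We verify (i) to (iv) at the given parameter. Property (i) is clear. Property (ii) holds because $a\cdot\chi(x)$ and $a\cdot\chi(y)$ are different subgradients of $r\mapsto V(p+ra)$ at $0$.

For (iii), let
\[
  \bar S:=(1-\tau)S_x+\tau S_y,\qquad\Pi:=I-\frac{\Delta a^\top}{a\cdot\Delta},\qquad S:=\Pi\bar S\,\Pi^\top .
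\]
We have $D\zeta=\bar S+\Delta(\nabla\tau)^\top$. Moreover $a^\top D\zeta=0$, by \eqref{eq:Ea} in the first case and by differentiating $c_j(\zeta_v)=0$ in the second. Since $\Pi\Delta=0$, it follows that $D\zeta=\Pi D\zeta=\Pi\bar S$. The matrix $\Pi^\top$ is the identity on $\Delta^\perp$ and annihilates $a$. This proves (iii).

For (iv), fix an absolute constant $C_1\ge4$ that is at least four times the constant in Lemma~\ref{lem:short}. If $\beta\le C_1\kappa\eta$, then (iv) follows from \eqref{eq:gain}. Otherwise $\kappa\eta<\beta/C_1\le1/4$, and Lemma~\ref{lem:short} provides a vector $u$ with
\[
  |(E_xu)_\lambda|\ge\tfrac34\beta,\qquad|(E_xu)_v|\ge\tfrac34 .
\]
Write $\Pi E_xu=E_xu-\varrho\Delta$, where $\varrho=(a\cdot E_xu)/(a\cdot\Delta)$. In the first case, $\varrho=0$. In the second case, $\nabla c_j(x)\cdot u=0$ gives $|a\cdot E_xu|=|\nabla c_j(z)\cdot u|\le|h|$, and so $|\varrho|\le1/\theta\le1/(4|h|)$. Since $|\Delta_\lambda|=\beta|h|$ and $|\Delta_v|=|h|$, we get
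\[
  |(\Pi E_xu)_\lambda|\ge\tfrac12\beta,\qquad|(\Pi E_xu)_v|\ge\tfrac12 .
\]
Together with $\bar S\succeq S_x/2$ and \eqref{eq:S}, this yields
\[
  \tr(\Lambda S)\ge\frac{\beta^2+\delta}{8H_x[u,u]}\ge\frac{\beta\sqrt\delta}{C\kappa^2\eta}.
\]
Combined with \eqref{eq:gain}, this is (iv).

Finally, there are countably many pairs of branches. For each pair and each $j$, countably many functions $\tau$ suffice, by local uniqueness in the implicit function theorem. For each choice, take the set of all $p\in\PP$ at which both branches are minimizers, $\tau\in[0,1]$, $a\cdot\Delta\ne0$ and (iv) holds. This is a Borel set, and the arguments for (i) to (iii) apply at all its points. These sheets have the required property.
\end{proof}

\subsection{The structure of $R$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:regular}, the parameters in $\PP$ that are not regular form a compact set, so the number of breakpoints is measurable. By Lemmas~\ref{lem:degenerate}, \ref{lem:kinks} and~\ref{lem:jumps}, for almost every $\omega$ all breakpoints lie on a fixed countable family of sheets. Applying Lemma~\ref{lem:count} to each of the $N+1$ types proves \eqref{eq:main}. In particular, the number of breakpoints is almost surely finite.

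To classify the breakpoints, consider the countably many slopes $b_e$, and the functions $b_{xy}:=F_p(y(p))-F_p(x(p))$ for pairs of branches with $x(p)\ne y(p)$. With $h=y-x$, we have
\begin{equation}\label{eq:gradients}
  \nabla b_{xy}\cdot a_0(x)=\tfrac12|h|^2,\qquad\nabla_vb_{xy}=-h,\qquad\nabla b_e\cdot a_0(x)=0 .
\end{equation}
Together with \eqref{eq:slope}, this shows that all these functions have a nonzero gradient with respect to $\omega$. We discard all $\omega$ for which one of the following occurs at some $\lambda$:
\begin{itemize}
\item one of the functions vanishes and $\lambda\in\{0,1\}$;
\item two of them vanish and have linearly independent gradients;
\item one of them vanishes together with its derivative with respect to $\lambda$.
\end{itemize}
The first two conditions define countably many $n$-dimensional manifolds, whose projections to $\R^{n+1}$ are null sets. The third gives a null set by \eqref{eq:area}.

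Let $x$ be a minimizer at a remaining breakpoint. If $y$ and $y'$ are further minimizers, then $\nabla b_{xy'}=c\nabla b_{xy}$ for some $c\ne0$. By \eqref{eq:gradients}, $y'-x=ch$ and $c^2=c$, so $y'=y$. Also $\nabla b_e$ and $\nabla b_{xy}$ are independent. Hence, if there are two minimizers, both are sharp. In that case $g(y)-g(x)=\partial_\lambda b_{xy}\ne0$. If the minimizer is unique, then some slope $b_e$ vanishes. By \eqref{eq:slope}, the only other edge whose slope can vanish is $-e$. On each cone of Lemma~\ref{lem:cones}, the directional derivative is linear and nonnegative, so its zeros are generated by the edges with zero slope. This gives the description of the kinks.

Now consider an open interval between breakpoints. By Lemmas~\ref{lem:regular} and~\ref{lem:chart}, the minimizer $x(\lambda)$ is $C^2$ and stays in $\Omega^J\cap K_i$ for fixed $J$ and $i$. Its cluster points at an end of the interval form a connected set of minimizers. Each cluster point $x^*$ lies in $M_J\cap K_i$ and is critical for $F_{p,i}|_{M_J}$, with positive semidefinite Hessian. If $M_{A(x^*)}$ and $M_J$ have the same dimension at $x^*$, then they coincide near $x^*$, and $x^*$ is a local minimizer of $F_{p,i}|_{M_J}$. So Lemma~\ref{lem:degenerate} applies in any case, and the Hessian is positive definite. The cluster points are thus isolated, and there is only one. The implicit function theorem on $M_J$ gives the $C^2$ extension.

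Finally, minimizers $x$ and $x'$ for $\lambda<\lambda'$ always satisfy $g(x)\ge g(x')$. At a jump, the left limit is therefore the minimizer with the larger value of $g$, and the right limit is the other one. So the closed curves contain all minimizers, which completes a) and b).
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Regularization terms covered by the theorem}\label{sec:applications}

In this subsection, $f$ is an arbitrary $C^3$ function, and the problem is scaled so that Assumptions~\ref{A1} and~\ref{A3} hold.

\emph{Sparse regression.} Let $g(x)=\sum_l\phi(x_l)$, where $\phi$ is continuous and piecewise $C^3$ with $m\ge1$ knots. This includes the $\ell^1$-norm as well as the capped $\ell^1$, log-sum, SCAD and minimax concave penalties with fixed shape parameters. The walls are parallel to the coordinate hyperplanes, so $N=mn$ and $\kappa=\sqrt n$. The expected number of breakpoints is at most $Cm\,n^{7/2}(L/\sigma)^{3/2}$, however many local minimizers the loss has.

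\emph{Total variation and sorted penalties.} Suppose that each switching function is $x_l$ or $(x_l\pm x_m)/2$, plus a constant. This covers the anisotropic total variation on any graph, the $\ell^\infty$-norm, and sorted or trimmed $\ell^1$-penalties. Here $\kappa\le4n^{3/2}$. Indeed, let $|\nabla c_j\cdot h|\le1$ for $j\in J$, and consider a component of the graph on the coordinates defined by $J$. A spanning tree with root $r$ gives signs $s_l$ with $|h_l-s_lh_r|\le2(n-1)$. If $s$, extended by zero, lies in $T_J$, we subtract $h_rs$ from $h$. Otherwise $|\nabla c_j\cdot s|=1$ for some $j\in J$, which gives $|h_r|\le2n-1$. In both cases, the remaining entries are at most $4n$ in modulus.

\emph{Support vector machine.} The hinge loss has one affine wall per data point, so the theorem applies to every data set. This includes the degenerate one in \cite[Section~4.1]{GBP}, whose unperturbed path has two-dimensional parts. The constant $\kappa$ depends on the data and can be large.

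\emph{Exact penalty method.} Let $g$ be a sum of terms $\max(c_j,0)$ and $|c_j|$ for $N$ possibly nonconvex $C^3$ constraints. Suppose that the gradients of the vanishing constraints are independent at each point of $B$, as in \cite[Section~4.2]{GBP}. Then the rescaled constraints are switching functions that satisfy Assumption~\ref{A2} for some $\kappa$. So the perturbed path is almost surely piecewise $C^2$, and \eqref{eq:main} holds.

\subsection{Sharpness of the result}

The next theorem shows that \eqref{eq:main} fails for every exponent of $1/\sigma$ below $3/2$, whatever dependence on $n$ and $L$ is allowed.

\begin{theorem}\label{thm:lower}
For every $n\ge1$ there are $L_n,\gamma_n>0$ with the following property. For all small $\sigma>0$, there are a $C^\infty$ function $f$ and a linear function $g$ that satisfy Assumptions~\ref{A1} to~\ref{A3} with $N=0$, $\kappa=1$ and $L=L_n$, such that for every $\omega\in Q$ the number of breakpoints is at least
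\[
  \gamma_n\,\sigma^{-(3-3^{1-n})/2}.
\]
\end{theorem}

\begin{proof}
The construction is given in Section~\ref{SM:lower}.
\end{proof}

The linear dependence on $N$ is also optimal. Take $n=1$, $f(x)=x^2$ and $g(x)=-x+\frac1{2N}\sum_j|x-d_j|$ with distinct $d_j\in(0.1,0.2)$. For $\sigma=1/20$, every perturbed path meets all $N$ walls, while $\kappa=1$ and $L=2$. The next example shows that both parts of the perturbation are needed, and that H\"older continuous second derivatives are not enough.

\begin{example}
a) Let $\phi(r):=\varepsilon e^{-1/r^2}\sin(1/r)$ with a small $\varepsilon>0$, and
\[
  f(x):=\tfrac12|x|^2+x_2\phi(x_1),\qquad g(x):=\max(x_2,0)-\tfrac12x_1 .
\]
Then $f$ is $C^\infty$ and strongly convex on $B\subseteq\R^2$. Let $v=0$, $t\in[0,1]$ and $r:=\lambda/(2+2t)$. The only candidate for a minimizer on the wall $x_2=0$ is $(r,0)$. As $|\phi(r)|\le\lambda$, it is optimal exactly if $\phi(r)\le0$. So the path leaves and rejoins the wall infinitely often, for every $t$.

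b) Let $n=1$, $g(x)=-x$ and $\sigma=1/4$. Let $\phi\ge0$ be smooth, supported in $(0,1)$, with $\phi(1/2)=1$. Let $\psi(0)=\psi'(0)=0$ and $\psi''(x)=Ke^{-1/|x|}$ with $K$ large. The function
\[
  f(x):=\tfrac12x+\psi(x)+\sum_{m\ge2}\psi(2^{1-m})\,\phi(2^mx-1)
\]
is $C^\infty$. For $t=0$, the point $2^{-m}$ is a minimizer at $\lambda=\frac12-v+\psi'(2^{-m})$. The midpoint of $[2^{-m},2^{1-m}]$ is never a minimizer, since $f$ lies above its chord there. So there are infinitely many jumps, for every $v$.

c) In b), replace $\psi$ by a smooth convex function that vanishes on $[0,1/2]$ and is steep at $\pm1$. For $\gamma\in(0,1)$, replace the bumps by $d_m^{2+\gamma}\phi((x-x_m)/d_m)$, on disjoint intervals $[x_m,x_m+d_m]\subseteq[0,1/2]$ with $d_m$ proportional to $m^{-1/\gamma}$. Then $f$ is $C^{2,\gamma}$. By the same argument, the $m$-th interval produces a jump whenever $0<t<8d_m^\gamma$. Since $\sum_md_m^\gamma=\infty$, the expected number of jumps is infinite.
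\end{example}

Finally, $\kappa$ cannot be removed from \eqref{eq:main}, and $R$ cannot be replaced by $R_c$.

\begin{example}\label{ex:zigzag}
Let $n$ be large, $\sigma=1/(8\sqrt n)$ and $0<\varepsilon\le1$. Define
\[
  r_1(x):=x_2-\varepsilon x_1,\qquad r_j(x):=x_{j+1}-|x_j|+\varepsilon2^{-j}\quad(2\le j<n),
\]
and let $f(x):=4x_1^2+\sqrt n\sum_j|r_j(x)|$ and $g(x):=-x_1$. There are $N\le3n$ affine walls, and $L=O(n)$. The common zeros of the $r_j$ form a polygonal curve $Z(x_1)$ whose coordinates $x_2,\dots,x_n$ have slopes $\pm\varepsilon$. It has a corner at each multiple of $2^{2-n}$ in $(0,1/2)$, and lies in $\interior B$ for $|x_1|\le1/2$.

Points with $|x_1|\ge1/2$ are worse than $Z(0)$. Moreover $|x-Z(x_1)|\le\sqrt n\sum_j|r_j(x)|$, and the perturbation is $2\sigma$-Lipschitz. So all minimizers lie on $Z$. Along $Z$, the part of the perturbation that involves $x_2,\dots,x_n$ is $(\varepsilon/4)$-Lipschitz in $x_1$. Hence every minimizer satisfies $|x_1-(\lambda+v_1)/(8+t)|\le\varepsilon/32$.

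a) For $\varepsilon=2^{-n}$, every perturbed path visits the interior of each linear piece of $Z$ with $1/32\le x_1\le3/32$. It therefore has at least a constant times $2^n$ breakpoints, although $N$, $L$ and $1/\sigma$ are polynomial in $n$.

b) For $\varepsilon=1$, Section~\ref{sec:applications} gives $\kappa\le4n^{3/2}$, so $R(\omega)$ has polynomially many pieces in expectation. On the other hand, consider a point of $Z$ with $1/32\le x_1\le3/32$ that is not a corner. The perturbation has slope at most $1/4$ along $Z$, so the derivative of $F_p$ along $Z$ vanishes there for some $\lambda\in[0,1]$. The gradient of the smooth part of $F_p$ then equals $\sum_j\mu_j\nabla r_j$, and back substitution gives $|\mu_j|\le\|tx-v\|_1\le1/4$. The point is thus Clarke critical. For every $\omega\in Q$, the critical path has at least a constant times $2^n$ linear pieces.
\end{example}

\section{Conclusion}\label{sec:conclusion}

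We have shown that, under a constant rank condition, the piecewise smoothness of the regularization path suggested in \cite{GBP} holds almost surely after an arbitrarily small quadratic perturbation. The expected number of pieces is polynomial in $n$, $N$, $\kappa$ and $L/\sigma$, and the exponent of $\sigma$ is optimal. Several questions remain.
\begin{itemize}
\item We do not know the optimal powers of $n$ and $\kappa$ in \eqref{eq:main}.
\item The constant $\kappa$ is needed when the walls are fixed. It is open whether it can be removed by perturbing the walls as well.
\item Theorem~\ref{thm:main} bounds the size of the path, but does not locate its jumps. This requires global optimization. It would be useful to find nonconvex classes for which the path can be computed in expected polynomial time.
\end{itemize}

\bigskip
\begin{center}\bfseries SUPPLEMENTARY MATERIAL\end{center}
\setcounter{section}{0}
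\renewcommand{\thesection}{SM\arabic{section}}

\section{Proof of Lemma \ref{lem:degenerate}}\label{SM:degenerate}

It suffices to fix $i$ and $J$ and to work near a point $x^0\in M_J$ at which $M_J$ has positive dimension. After a rotation, $M_J$ is locally given by $x=x^0+(w,\gamma(w))$, where $\gamma$ is $C^3$, $\gamma(0)=0$ and $D\gamma(0)=0$. Split $v-tx^0=(v_1,v_2)$ accordingly. This change of the variables $(t,v)$ preserves volume. Up to a term independent of $w$, the restriction of $F_{p,i}$ is
\[
  \Phi(w)=\varphi(w,\lambda,v_2)+t\psi(w)-v_1\cdot w,
\]
where $\varphi=f_i+\lambda g_i-v_2\cdot\gamma$ and $\psi=(|w|^2+|\gamma|^2)/2$. Below, $\nabla$ refers to $w$. We shrink the neighborhood until $\nabla^2\psi$ is positive definite. Then
\[
  \vartheta(w,\lambda,v_2):=\max_{|u|=1}\ -\frac{\nabla^2\varphi[u,u]}{\nabla^2\psi[u,u]}
\]
is locally Lipschitz. The matrix $\nabla^2\Phi$ is positive semidefinite and singular exactly if $t=\vartheta$. So $w$ is a critical point with such a Hessian exactly if
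\[
  (t,v_1,v_2)=\Theta(w,\lambda,v_2):=(\vartheta,\ \nabla\varphi+\vartheta\nabla\psi,\ v_2).
\]
The map $\Theta$ is locally Lipschitz from an open subset of $\R^{n+1}$ to $\R^{n+1}$.

The points $w$ at which $M_{A(x)}$ has smaller dimension than $M_J$ form a null set. By Rademacher's theorem, so do the points $(w,\lambda,v_2)$ at which $\vartheta$ is not differentiable. Both kinds of points contribute only null sets to the image of $\Theta$.

It remains to consider points at which $\vartheta$ is differentiable and $w$ is a local minimizer of $\Phi$ for the parameters $\Theta(w,\lambda,v_2)$. Let $u$ be a unit vector in the kernel of $\nabla^2\Phi(w)$. Minimality implies $D^3\Phi(w)[u,u,u]=0$. With all parameters fixed, the $C^1$ function
\[
  -\frac{\nabla^2\varphi[u,u]}{\nabla^2\psi[u,u]}=t-\frac{\nabla^2\Phi[u,u]}{\nabla^2\psi[u,u]}
\]
touches $\vartheta$ from below at $w$, and its derivative in the direction $u$ vanishes there. Hence $D\vartheta\,(u,0,0)=0$, and so $D\Theta\,(u,0,0)=(0,\nabla^2\Phi(w)u,0)=0$. The derivative of $\Theta$ is singular at all these points, so their image is a null set as well. \qed

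\section{Proof of Theorem \ref{thm:lower}}\label{SM:lower}

We first construct a long continuous path, and then break it into steps of length about $\sigma$. In this proof, $C_n$ and $\gamma$ are positive constants that depend only on $n$. Let $\rho:=1/(2n)$ and
\[
  m_j:=\sigma^{-3^{j-n-1}},\qquad\ell_j:=\prod_{l=j+1}^nm_l=\sigma^{-(1-3^{j-n})/2},\qquad j\in\{1,\dots,n\}.
\]
Then $\sigma\ell_j^2m_j^3=1$. Introduce the coordinates $y_1:=x_1$ and $y_j:=x_j-\rho\sin(m_jx_{j-1})$ for $j\ge2$. For a large constant $K=K(n)$, let
\[
  f(x):=\frac{K\sigma}2\sum_{j=1}^n\ell_j^2y_j^2+(K+2)\sigma^3\cos(x_n/\sigma),\qquad g(x):=-K\sigma\ell_1^2\rho\,x_1 .
\]
On $B$, the first three derivatives of the $j$-th summand are bounded by $C_nK\sigma\ell_j^2m_j^3=C_nK$. So Assumption~\ref{A1} holds with a constant $L_n$ independent of $\sigma$.

The box $|y_j|\le2$ contains $B$. Put $Y_j:=\ell_jy_j$. From $x_l=y_l+\rho\sin(m_lx_{l-1})$, induction gives
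\[
  \Big|\frac{\partial x_l}{\partial Y_j}\Big|\le\frac1{\ell_l},\qquad\Big|\frac{\partial^2x_l}{\partial Y_j\partial Y_k}\Big|\le\frac l{\ell_l^2}.
\]
Without the cosine term, and up to a constant, $F_p$ equals
\[
  \sigma\Big(\frac K2|Y-Y^0(\lambda)|^2+q(Y)\Big),\qquad Y^0(\lambda):=(\rho\lambda\ell_1,0,\dots,0),
\]
where $q:=(\frac t2|x|^2-v\cdot x)/\sigma$ has first and second derivatives bounded by $C_n$ on the box. For large $K$, this function is $(K\sigma/2)$-strongly convex in $Y$. Its minimizer over the box is continuous in $\lambda$ and lies within $C_n/K$ of $Y^0(\lambda)$. Let $\hat x(\lambda)$ and $x^0(\lambda)$ be these two points in the original coordinates. We fix $K$ so that $|\hat x-x^0|\le\rho/4$. As $|x^0|\le1/2$, we have $|\hat x|\le5/8$.

The cosine term is bounded by $(K+2)\sigma^3$. By strong convexity, every minimizer $x$ of $F_p$ therefore satisfies $|x-\hat x(\lambda)|\le C_n\sigma$. In particular, Assumption~\ref{A3} holds for small $\sigma$. No minimizer has $x_n\in2\pi\sigma\mathbb Z$, because at such points
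\[
  \partial^2F_p/\partial x_n^2=K\sigma+t-(K+2)\sigma<0 .
\]
By Lemma~\ref{lem:regular} and the intermediate value theorem, there is thus a breakpoint in every closed interval of $\lambda$ over which $\hat x_n$ changes by more than $(2\pi+2C_n)\sigma$.

We have $x^0_1=\rho\lambda$ and $x^0_j=\rho\sin(m_jx^0_{j-1})$. Each time $x^0_{j-1}$ traverses an interval of length at least $\rho$, the coordinate $x^0_j$ traverses $[-\rho,\rho]$ at least $\rho m_j/\pi-2$ times. For small $\sigma$, the coordinate $x^0_n$ therefore makes at least $\gamma\ell_1$ traverses of length at least $\rho$. During each of them, $\hat x_n$ changes by at least $\rho/2$, which forces at least $\gamma/\sigma$ breakpoints. Since $\ell_1/\sigma=\sigma^{-(3-3^{1-n})/2}$, the theorem follows. \qed

\end{document}
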